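# Beyond Upper and Lower Smoothness: The Communication Cost of Linear Speedup in Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural network losses have far more positive curvature than negative curvature. Local SGD converges with a communication frequency set by the negative curvature $L^-$ alone, but its guarantees of linear speedup also pay for the positive curvature $L^+$. We determine when this cost is necessary. If only the two curvature bounds are assumed, finding an $\epsilon$-stationary point with linear speedup takes $\Theta(\sqrt{L^-L^+}\,\Delta/\epsilon^2)$ rounds, where $\Delta$ is the initial gap. The lower bound covers all randomized algorithms with local updates. We then consider an average of smooth convex losses of a smooth model. For small $\epsilon$, the answer becomes $\Theta(\sqrt{L^-L^\circ}\,\Delta/\epsilon^2)$, where $L^\circ$ measures only the nonlinearity of the model. The Gauss–Newton curvature, which causes the imbalance, drops out. Our algorithm learns this curvature from averaged minibatch gradients, in any dimension and even when the Hessian is discontinuous.

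## 1. Introduction

Separate upper and lower bounds on the Hessian describe a training loss more accurately than a single Lipschitz constant. Hu, Wu and Huang (2023) used this distinction to show that Local SGD converges with $O(L^-\Delta/\epsilon^2)$ communication rounds. They also explained why $L^-\ll L^+$ in deep learning: a convex outer loss contributes only positive curvature. However, their guarantee with this few rounds is no better than that of a single worker. Their guarantee of linear speedup on $N$ workers needs $O(NL^+\Delta/\epsilon^2)$ rounds. This leaves open whether mild negative curvature can reduce communication while the workers still help each other.

We answer this question with matching upper and lower bounds. Under upper and lower smoothness alone, positive curvature cannot be avoided. Any algorithm that is $S$ times faster than the best serial method needs

$$\Omega\left(\frac{\sqrt{L^-L^+}\,\Delta}{\epsilon^2}\cdot\frac{\ln S}{\ln N}\right)$$

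rounds, once $S$ exceeds a constant (Theorem 5.2). This holds for identical data and arbitrary local updates, and it is tight for linear speedup.

Our main result is that the compositional structure behind the imbalance removes this barrier. Let $F(x)=\mathbb E_\xi[\phi_\xi(f_\xi(x))]$, and let $L^\circ$ be the Lipschitz constant of the loss times the smoothness constant of the model. For small $\epsilon$, linear speedup takes

$$\Theta\big(\sqrt{L^-L^\circ}\,\Delta/\epsilon^2\big)$$

rounds, with absolute constants (Theorem 7.5). The negative curvature bound of Hu et al. (2023) is $L^-=L^\circ$, for which the answer is $\Theta(L^-\Delta/\epsilon^2)$. Positive curvature affects only how small $\epsilon$ must be. Even for one worker with exact gradients, this improves the best bound we know by a factor $\sqrt{L^+/L^\circ}$.

The result covers all smooth convex Lipschitz losses of a scalar output, and known losses of several outputs. For losses such as cross-entropy, the algorithm is a quasi-Newton method. In the general case it uses exponential computation between rounds, so there the result concerns communication and gradient queries only.

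## 2. Related Works

**Weak convexity and local updates.** Lower smoothness is also called weak convexity. Hu et al. (2023) and Luo et al. (2025) use it to analyze Local SGD. Serial proximal methods need $\widetilde O(\sqrt{L^-L^+}\Delta/\epsilon^2)$ exact gradients (Carmon et al., 2018), and their leading stochastic term is $\widetilde O(L^-\Delta\sigma^2/\epsilon^4)$ (Allen-Zhu, 2018). Our upper bound without compositional structure combines these known ideas.

**Lower bounds.** The closest result is that of Woodworth et al. (2021), who settle intermittent communication for convex objectives up to logarithms. We borrow their device of randomly hiding one link of a chain, which builds on Arjevani et al. (2023). We also use the random rotation and soft projection of Carmon et al. (2020). Convex chains coupled to weak nonconvex terms appear in Carmon et al. (2021) and Zhou & Gu (2019), and block versions appear in Zhou (2026) and Li & Pan (2026). These nonconvex constructions bound the number of queries rather than rounds. For identical data, the distributed lower bounds of Patel et al. (2022) also do not separate rounds from local steps.

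**Gauss–Newton methods.** The prox-linear method takes $O(L^\circ\Delta/\epsilon^2)$ iterations, but each iteration needs the whole linearized model. Implementations with Jacobian–vector products cost $\widetilde O(\sqrt{L^\circ L^+}\Delta/\epsilon^2)$ calls (Drusvyatskiy & Paquette, 2019; see also Marumo et al., 2022). Our oracle reveals neither Jacobians nor model outputs.

**Learned curvature.** Updating a Hessian approximation by online learning is due to Jiang et al. (2023). Accelerated and nonconvex versions are given by Jiang & Mokhtari (2023), Jiang et al. (2024) and Mokhtari & Patitucci (2026). Section 7.1 uses this idea. The nonconvex results in that line assume a Lipschitz Hessian of $F$, which we never require. Section 7.2 uses experts indexed by their mistakes, following Ben-David et al. (2009) and Rakhlin et al. (2015).

## 3. Preliminary

We minimize a differentiable $F:\mathbb R^d\to\mathbb R$ with $F(0)-\inf F\le\Delta$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

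**Assumption 3.1 (Bounded variance).** A query at $x$ uses fresh randomness to return $g$ with $\mathbb Eg=\nabla F(x)$ and $\mathbb E\|g-\nabla F(x)\|^2\le\sigma^2$.

**Assumption 3.2 (Upper and lower smoothness).** For some $0<L^-\le L^+$ and all $x,y$,
$$-L^-\|y-x\|^2\le\langle\nabla F(y)-\nabla F(x),y-x\rangle\le L^+\|y-x\|^2.$$

This is equivalent to the corresponding quadratic bounds on the linearization error, and it makes $\nabla F$ Lipschitz with constant $L^+$ (Hu et al., 2023, Lemmas 4.4, D.1 and D.2). We write $\kappa=L^+/L^-$.

An algorithm has $N$ workers and $T$ rounds, and knows the constants in the assumptions. In each round, each worker makes $\tau$ sequential queries. A query may depend on shared randomness, on all answers from earlier rounds, and on that worker's earlier answers in the current round. The algorithm *solves* a class of problems if its output satisfies $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ on every instance, in every dimension.

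For $L\ge L^-$, define
$$T^\star(L)=\frac{\sqrt{L^-L}\,\Delta}{\epsilon^2},\qquad W(L)=T^\star(L)+\frac{L^-\Delta\sigma^2}{\epsilon^4},\qquad N^\star(L)=\frac{W(L)}{T^\star(L)}.$$
Our results with $N=1$ show that the optimal serial cost is $\Theta(W(L))$, with $L=L^+$ or $L=L^\circ$ depending on the class. We therefore call $S=W(L)/(T\tau)$ the *speedup*, and call it *linear* if $S=\Omega(N)$.

## 4. Beyond Upper and Lower Smoothness

Assumption 3.2 does not record where curvature comes from. The next assumption does.

**Assumption 4.1 (Compositional structure).** $F(x)=\mathbb E_\xi[\phi_\xi(f_\xi(x))]$. Each $\phi_\xi:\mathbb R^{d'}\to\mathbb R$ is convex and $G_\phi$-Lipschitz, with $L_\phi$-Lipschitz gradient. Each $f_\xi:\mathbb R^d\to\mathbb R^{d'}$ is $G_f$-Lipschitz, and its Jacobian is $L_f$-Lipschitz in operator norm.

Put
$$L^\circ=G_\phi L_f,\qquad H=L_\phi G_f^2.$$
These constants bound the two parts of a change in the gradient.

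**Lemma 4.2.** *Under Assumption 4.1, let $V=\mathbb E_\xi V_\xi$, where*
$$V_\xi(y,s)=\nabla f_\xi(y)^\top\big[\nabla\phi_\xi(f_\xi(y+s))-\nabla\phi_\xi(f_\xi(y))\big].$$
*Then $\|V_\xi(y,s)\|\le H\|s\|$, and*
$$\|\nabla F(y+s)-\nabla F(y)-V(y,s)\|\le L^\circ\|s\|.\tag{1}$$

Thus we take $L^+=L^\circ+H$. Lower smoothness always holds with $L^-=L^\circ$ (Hu et al., 2023, Theorem 7.1), and we allow any valid $L^-\le L^\circ$. The imbalance observed in neural networks corresponds to $H\gg L^\circ$.

We will show that $V$ can be learned under a mild condition on the outer losses.

**Assumption 4.3 (Outer losses).** At least one of the following holds.

- (a) The output is scalar: $d'=1$.
- (b) The $\phi_\xi$ belong to a known list of $Y$ losses, and $\|f_\xi(0)\|\le Z$.
- (c) Each $\nabla^2\phi_\xi$ is $M_\phi$-Lipschitz in operator norm.

In case (a), the losses may be unknown and different for every sample. Case (b) covers classification with $Y$ labels. Cross-entropy satisfies (c).

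## 5. Minimum Communication

We first construct a function on which local steps are ineffective. Fix integers $P,m\ge1$ and let $D=Pm$. Call $j\in\{1,\dots,D\}$ a *gate* if $m$ divides $j$. For $y\in\mathbb R^D$, define heights by $h_0=7$, $h_j=y_j$ at gates, and $h_j=\sqrt m\,y_j$ elsewhere.

Let $\psi(0)=\omega(0)=0$ and $\psi'(v)=\min\{1,(v-4)_+\}$. Let $\omega'$ equal $2$ on $(-\infty,-2]\cup[2,7]$, equal $0$ on $[-1,1]\cup[8,\infty)$, and interpolate linearly in between. Set
$$\ell_j(y)=\frac1m\psi\big(m(h_{j-1}-h_j)\big),\qquad \bar F(y)=\sum_{j=1}^D\ell_j(y)-\sum_{i=1}^P\omega(h_{im}).$$
The gates supply all the negative curvature. The convex links $\ell_j$ place $m$ coordinates between one gate and the next.

**Lemma 5.1.** *The function $\bar F$ is $2$-lower smooth and $(4m^2+2)$-upper smooth. Moreover, $\bar F(0)-\inf\bar F\le19P$, $\|\nabla\bar F\|\le4m\sqrt P$ and $\|\nabla\ell_j\|^2\le2m$. If $|h_D|\le1$, there is a vector $v$ with*
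$$\|v\|\le\sqrt3,\qquad\langle y,v\rangle\le21,\qquad\langle\nabla\bar F(y),v\rangle\le-1.$$

Because each link has a bounded gradient, noise can hide the next link from most queries. A worker that discovers it cannot inform the others until the round ends.

**Theorem 5.2.** *Let $\epsilon^2\le cL^-\Delta$. If an algorithm solves all problems satisfying Assumptions 3.1 and 3.2, then $S=W(L^+)/(T\tau)$ obeys*
$$S\le C\min\{N,N^\star(L^+)\},\qquad T\ln N\ge c\,T^\star(L^+)\ln(cS).\tag{2}$$
*This remains true if $F$ is also required to be $\sqrt{L^+\Delta}$-Lipschitz.*

In particular, $O(L^-\Delta/\epsilon^2)$ rounds allow a speedup of at most $CN^{O(1/\sqrt\kappa)}$. Choosing a linear outer loss transfers the bound to the compositional class.

**Corollary 5.3.** *Let $L^-\le L^\circ$, $\epsilon^2\le cL^-\Delta$ and $L^\circ\Delta\le G_\phi^2G_f^2$. Any algorithm that solves all problems satisfying Assumptions 3.1, 3.2, 4.1 and 4.3 obeys (2) with $L^\circ$ in place of $L^+$, including in the definition of $S$.*

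## 6. Acceleration with Predicted Curvature

In this section we assume only Assumptions 3.1 and 3.2, together with (1) for some map $V$ and some $L^\circ\in[L^-,L^+]$. The algorithm cannot evaluate $V$, so it predicts it.

**Definition 6.1.** Fix $r>0$ and $K\in\mathbb N$, and let $y_0=0$. At step $k=1,\dots,K$, a *predictor* receives $y_k$ with $\|y_k-y_{k-1}\|\le r$ and returns a differentiable convex function $\Psi_k$. It then receives $s_k$ and $u_k$ with $\|s_k\|\le r$ and $\|u_k\|\le1$. It has *residual curvature* $\Lambda$ if, for every such input sequence,
$$\sum_{k=1}^K\langle u_k,\nabla\Psi_k(s_k)-V(y_k,s_k)\rangle\le\Lambda rK.\tag{3}$$

The inner loop of Algorithm 1 is an accelerated extragradient scheme of the type used by Kavis et al. (2019). We add the predicted function to its first projection.

> **Algorithm 1** Accelerated proximal method with predicted curvature
>
> **Input:** diameter $r$, iteration counts $J,m$, step size $\eta=1/(11L^\circ)$, and a predictor for $K=Jm$ steps. Set $z_0=0$.
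>
> **For** $j=0,\dots,J-1$: let $\Phi_j=F+L^-\|\cdot-z_j\|^2$, let $\mathcal B_j$ be the ball of radius $r/2$ around $z_j$, and set $x_0=v_0=z_j$. Run the following steps for $l=1,\dots,m$, and then set $z_{j+1}=x_m$.
>
> 1. Set $\theta_l=2/(l+1)$ and $y_l=(1-\theta_l)x_{l-1}+\theta_lv_{l-1}$. Pass $y_l$ to the predictor and receive $\Psi_l$.
> 2. In one round, average $N\tau$ stochastic gradients of $\Phi_j$ at $y_l$ to obtain $g_l$.
> 3. Set $w_l=\arg\min_{w\in\mathcal B_j}\big\{\langle g_l,w\rangle+\theta_l^{-1}\Psi_l(\theta_l(w-v_{l-1}))+\frac1{2\eta l}\|w-v_{l-1}\|^2\big\}$.
> 4. Set $s_l=\theta_l(w_l-v_{l-1})$ and $x_l=y_l+s_l$.
> 5. In one round, average $N\tau$ stochastic gradients of $\Phi_j$ at $x_l$ to obtain $g_l'$.
> 6. Set $v_l=\Pi_{\mathcal B_j}(v_{l-1}-\eta lg_l')$. Pass $s_l$ and $u_l=l(v_l-w_l)/(mr)$ to the predictor.
>
> **Output:** apply Lemma 6.3 to $z_j$, with $j$ uniform in $\{0,\dots,J-1\}$.

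The same predictor is kept through all outer iterations. Write $\nu^2=\sigma^2/(N\tau)$ and $\mathbb E_j[\cdot]=\frac1J\sum_{j=0}^{J-1}(\cdot)$. For any $z$, let $\hat z$ minimize $F+L^-\|\cdot-z\|^2$ over $\mathbb R^d$. The first estimate does not involve $L^+$.

**Lemma 6.2.** *If the predictor has residual curvature $\Lambda$, then*
$$\mathbb E_j\mathbb E\|z_j-\hat z_j\|\le\frac r2+\frac4{L^-r}\left(\frac\Delta J+\frac{3L^\circ r^2}{m^2}+\frac{m\nu^2}{L^\circ}+2\Lambda r^2\right).$$

Recursive regularization (Allen-Zhu, 2018; Foster et al., 2019) turns this into a small gradient. It does depend on $L^+$, but it runs only once.

**Lemma 6.3.** *Let $n=\lceil\log_2(2\kappa)\rceil$ and let $k\ge C\sqrt\kappa$ be an integer. Given $z$, one can use $(n+1)k$ rounds to find $w$ with*
$$\mathbb E\|\nabla F(w)\|\le C\big(L^-\|z-\hat z\|+n\nu/\sqrt k\big).$$

**Theorem 6.4.** *Let $\epsilon^2\le L^-\Delta$, and choose*
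$$r=\frac{c\epsilon}{L^-},\qquad m=\Big\lceil\sqrt{L^\circ/L^-}\Big\rceil,\qquad J=\Big\lceil\frac\Delta{L^-r^2}\Big\rceil,\qquad\tau=1+\Big\lfloor\frac{\sigma^2}{Nm(L^-r)^2}\Big\rfloor.$$
*If $\Lambda\le L^-$, then Algorithm 1 achieves $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ with*
$$T\le C\big(T^\star(L^\circ)+\sqrt\kappa\ln^3(2\kappa)\big),\qquad\tau\le C\big(1+N^\star(L^\circ)/N\big).$$

Without compositional structure, we can take $V=0$, $\Psi_k=0$ and $L^\circ=L^+$. This matches Theorem 5.2.

**Corollary 6.5.** *Let $L^-\Delta/\epsilon^2\ge C\ln^3(2\kappa)$ and $C\le N\le N^\star(L^+)$. Under Assumptions 3.1 and 3.2, the minimum number of rounds for linear speedup is $\Theta(\sqrt{L^-L^+}\Delta/\epsilon^2)$.*

## 7. Predicting Positive Curvature for Compositional Optimization

It remains to construct predictors whose residual curvature tends to zero with $\epsilon$. Throughout this section, $V$ is the map in Lemma 4.2.

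### 7.1. Outer Losses with Lipschitz Hessian

In case (c), the Gauss–Newton matrix changes slowly, and its Frobenius norm is bounded independently of $d$. Define
$$\bar H=\sqrt{d'}H,\qquad M=\sqrt{d'}\,(2L_\phi G_fL_f+M_\phi G_f^3).$$
We use $\Psi_k(s)=\frac12s^\top B_ks$, where $B_1=0$ and
$$B_{k+1}=\Pi\Big(B_k-\tfrac\beta2(u_ks_k^\top+s_ku_k^\top)\Big).$$
Here $\Pi$ is the Frobenius projection onto $\{B\succeq0:\|B\|_{\rm Fro}\le\bar H\}$.

**Lemma 7.1.** *Under Assumptions 4.1 and 4.3(c), a suitable $\beta$ gives*
$$\Lambda\le\sqrt{\bar H^2/K+4\bar HMr}+Mr/2.$$

### 7.2. General Smooth Outer Losses

In cases (a) and (b), the Gauss–Newton matrix can jump by $H$ within a single step, however short. We must therefore predict where it jumps. This requires knowing each model output to an accuracy much finer than its change over one step.

The outputs are never observed. Nevertheless, a family of subexponential size contains a good guess for every possible output. A *tracker* is a deterministic rule that receives the inputs of Definition 6.1 and, after seeing $y_k$, returns $\hat f_k\in\mathbb R$ and $\hat a_k\in\mathbb R^d$ with $\|\hat a_k\|\le G_f$.

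**Lemma 7.2.** *Let $n\ge2$ be an integer with $n^8\le\min\{K,G_f/(L_fr)\}$. There is a family of at most $\exp(CKn^{-2}\ln K)$ trackers with the following property. Take any input sequence and any $G_f$-Lipschitz $f:\mathbb R^d\to\mathbb R$ with $L_f$-Lipschitz gradient and $f(0)=0$. Then some tracker satisfies, at all but $5K/n^2$ steps,*
$$|\hat f_k-f(y_k)|\le\frac{3G_fr}n,\qquad|\hat f_k+\langle\hat a_k,s_k\rangle-f(y_k+s_k)|\le\frac{3G_fr}n,$$
$$|\langle\hat a_k-\nabla f(y_k),u_k\rangle|\le\frac{G_f}n.$$

We also need guesses for the loss. Absorb $f_\xi(0)$ into $\phi_\xi$, so that $f_\xi(0)=0$. Let $\mathcal N(\alpha,R)$ be the size of a smallest set of admissible shifted losses whose gradients approximate that of every admissible shifted loss within $\alpha$ on the ball of radius $R$.

**Lemma 7.3.** *In case (a), $\ln\mathcal N(\alpha,R)\le(4G_\phi/\alpha+2)\ln(4RL_\phi/\alpha+3)$. In case (b), $\ln\mathcal N(\alpha,R)\le\ln Y+d'\ln(1+2ZL_\phi/\alpha)$.*

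A guessed loss and $d'$ trackers together imitate one data sample. We run exponential weights over these imitations. Since (3) is linear in $V$, competing with every individual sample is enough to compete with their unknown average.

**Theorem 7.4.** *Under Assumption 4.1, with $n$ as in Lemma 7.2 and $\mathcal N=\mathcal N(L_\phi G_fr/n,\,2G_frK)$, there is a predictor with*
$$\Lambda\le Cd'^2H\left(\frac{\sqrt{\ln K}}n+\sqrt{\frac{\ln\mathcal N}K}\right).$$

### 7.3. Linear Speedup without Positive Curvature

**Theorem 7.5.** *Under Assumptions 3.1, 3.2, 4.1 and 4.3 with $L^-\le L^\circ$, there is $\epsilon_0>0$ such that, for every $\epsilon\le\epsilon_0$, Algorithm 1 achieves $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ with*
$$T\le C\frac{\sqrt{L^-L^\circ}\,\Delta}{\epsilon^2},\qquad T\tau\le C\left(\frac{\sqrt{L^-L^\circ}\,\Delta}{\epsilon^2}+\frac{L^-\Delta\sigma^2}{N\epsilon^4}\right).$$
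*The quantity $1/\epsilon_0$ does not depend on $d$, $N$ or $\sigma$, and is polynomially bounded in the remaining parameters and their inverses.*

*If also $L^\circ\Delta\le G_\phi^2G_f^2$ and $C\le N\le N^\star(L^\circ)$, the minimum number of rounds for linear speedup is $\Theta(\sqrt{L^-L^\circ}\Delta/\epsilon^2)$.*

Each round averages just one vector per worker. The upper bound therefore also holds for arbitrarily heterogeneous workers, provided their objectives average to $F$ and each local variance is at most $\sigma^2$.

Some control of the output dimension is necessary. The hard function of Theorem 5.2 is itself compositional with $L^\circ=O(L^-)$, but its output dimension grows like $\epsilon^{-2}$ (Appendix B).

## 8. Conclusion

With only upper and lower smoothness, the communication needed for linear speedup is governed by the geometric mean of the two curvatures. For compositional losses, the Gauss–Newton curvature can be learned from gradients and leaves the leading cost.

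Three limitations remain. The threshold $\epsilon_0$ is a polynomial of high degree in the general case. We do not know an efficient predictor in that case. Finally, the lower bounds concern the oracle of Assumption 3.1, and do not cover methods that reuse a sample at several points.

## References

Allen-Zhu, Z. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. *NeurIPS*, 2018.

Arjevani, Y., Carmon, Y., Duchi, J., Foster, D., Srebro, N., and Woodworth, B. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Ben-David, S., Pál, D., and Shalev-Shwartz, S. Agnostic online learning. *COLT*, 2009.

Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Accelerated methods for nonconvex optimization. *SIAM Journal on Optimization*, 2018.

Carmon, Y., Duchi, J., Hinder, O., and Sidford, A. Lower bounds for finding stationary points I and II. *Mathematical Programming*, 2020 and 2021.

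Cesa-Bianchi, N. and Lugosi, G. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

Drusvyatskiy, D. and Paquette, C. Efficiency of minimizing compositions of convex functions and smooth maps. *Mathematical Programming*, 2019.

Foster, D., Sekhari, A., Shamir, O., Srebro, N., Sridharan, K., and Woodworth, B. The complexity of making the gradient small in stochastic convex optimization. *COLT*, 2019.

Ghadimi, S. and Lan, G. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization I. *SIAM Journal on Optimization*, 2012.

Hu, Z., Wu, X., and Huang, H. Beyond Lipschitz smoothness: A tighter analysis for nonconvex optimization. *ICML*, 2023.

Jiang, R., Jin, Q., and Mokhtari, A. Online learning guided curvature approximation: A quasi-Newton method with global non-asymptotic superlinear convergence. *COLT*, 2023.

Jiang, R. and Mokhtari, A. Accelerated quasi-Newton proximal extragradient: Faster rate for smooth convex optimization. *NeurIPS*, 2023.

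Jiang, R., Mokhtari, A., and Patitucci, F. Improved complexity for smooth nonconvex optimization: A two-level online learning approach with quasi-Newton methods. arXiv:2412.02175, 2024.

Kavis, A., Levy, K., Bach, F., and Cevher, V. UniXGrad: A universal, adaptive algorithm with optimal guarantees for constrained optimization. *NeurIPS*, 2019.

Li, J. and Pan, S. Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246, 2026.

Luo, R., Stich, S., Horváth, S., and Takáč, M. Revisiting LocalSGD and SCAFFOLD: Improved rates and missing analysis. *AISTATS*, 2025.

Marumo, N., Okuno, T., and Takeda, A. Accelerated-gradient-based generalized Levenberg–Marquardt method with oracle complexity bound and local quadratic convergence. arXiv:2204.12016, 2022.

Mokhtari, A. and Patitucci, F. Improved gradient complexity for quasi-Newton proximal extragradient methods via certified curvature reuse. arXiv:2610.40608, 2026.

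Patel, K. K., Wang, L., Woodworth, B., Bullins, B., and Srebro, N. Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*, 2022.

Rakhlin, A., Sridharan, K., and Tewari, A. Online learning via sequential complexities. *JMLR*, 2015.

Woodworth, B., Bullins, B., Shamir, O., and Srebro, N. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.

Zhou, D. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438, 2026.

Zhou, D. and Gu, Q. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019.

## A. Basic lemmas

We use two published results.

**Lemma A.1** (Ghadimi & Lan, 2012). *Let $\Phi$ be $\mu$-strongly convex and $L$-smooth, with minimizer $x^*$. Given unbiased gradients of variance at most $\nu^2$, $k$ steps of AC-SA from $x_0$ use one gradient each and return $x$ with*
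$$\mathbb E\Phi(x)-\Phi(x^*)\le C\left(\frac{L\|x_0-x^*\|^2}{k^2}+\frac{\nu^2}{\mu k}\right).$$
*The method needs to know only $L$ and $\mu$.*

**Lemma A.2** (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). *Given $E$ experts and any $K$ rounds of losses in $[-b,b]$, the total weighted loss of exponential weights exceeds the total loss of every expert by at most $b\sqrt{2K\ln E}$.*

*Proof of Lemma 4.2.* The first bound follows by multiplying the Lipschitz constants $G_f$, $L_\phi$ and $G_f$. By the chain rule, the vector in (1) equals
$$\mathbb E_\xi\big[(\nabla f_\xi(y+s)-\nabla f_\xi(y))^\top\nabla\phi_\xi(f_\xi(y+s))\big].$$
Its norm is at most $L_fG_\phi\|s\|$. □

## B. Minimum communication

*Proof of Lemma 5.1.* Let $t_j=\psi'(m(h_{j-1}-h_j))\in[0,1]$ and $t_{D+1}=0$. Then
$$\frac{\partial\bar F}{\partial h_j}=t_{j+1}-t_j-\omega'(h_j)\mathbf 1\{j\text{ is a gate}\}.\tag{4}$$
The partial derivatives in $y$ are thus bounded by $3$ at gates and by $\sqrt m$ elsewhere. This gives the bound on $\nabla\bar F$. Each $\ell_j$ has at most two nonzero partial derivatives, each bounded by $\sqrt m$.

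The sum of the links is convex and $4m$-smooth in $h$, hence $4m^2$-smooth in $y$. Since $\omega'$ is $2$-Lipschitz, the curvature bounds follow. Also $\bar F(0)\le7$, $\psi\ge0$ and $\omega\le12$, which gives the gap.

Now suppose $|h_D|\le1$. If some gate has height in $(-\infty,-2]\cup[2,7]$, its coordinate vector is a valid $v$ by (4).

Otherwise, every gate has height in $(-2,2)$ or above $7$. Let $k$ be the first gate of the former kind. Let $j_0$ be the last index in $[k-m,k)$ with $h_{j_0}\ge7$. The height falls by more than $5$ over at most $m$ links, so $t_a=1$ for some $a\in(j_0,k]$.

Let $b>k$ be the first index with $t_b=0$. If $k=D$, then $b=D+1$. If $k<D$, then $h_k-h_{k+m}<4$, so $b\le k+m$. The heights decrease on $[k,b)$, so all heights on $[a,b)$ are below $7$.

The interval $[a,b)$ contains exactly one gate and fewer than $2m$ other indices. Set $v_k=1$, set $v_j=1/\sqrt m$ at those other indices, and set the remaining entries to zero. Then $\|v\|^2\le3$ and $\langle y,v\rangle\le21$. Summing (4) gives $\langle\nabla\bar F(y),v\rangle=t_b-t_a-\omega'(h_k)\le-1$. □

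*Proof of Theorem 5.2.* **Embedding.** Let $U\in\mathbb R^{d\times D}$ have uniformly random orthonormal columns $U_1,\dots,U_D$. Put
$$R=1000m\sqrt P,\qquad\gamma(x)=\sqrt{1+\|x\|^2/R^2},\qquad\varrho(x)=x/\gamma(x),$$
$$\hat F(x)=\bar F(U^\top\varrho(x))+R^2\gamma(x)/126.$$
We have $\nabla(R^2\gamma)=\varrho$ and $\|\varrho\|\le R$. The symmetric matrix $\nabla\varrho$ has eigenvalue $\gamma^{-3}$ along $x$ and $\gamma^{-1}$ on the orthogonal complement. Differentiating once more bounds its derivative by $6\|x\|/(R^2\gamma^3)\le3/R$.

Composition with $\varrho$ therefore adds at most $4m\sqrt P\cdot3/R=0.012$ to each curvature bound. The last term of $\hat F$ is convex, $1/126$-smooth and minimized at $0$. Thus $\hat F$ is $7$-lower smooth, $7m^2$-upper smooth and $12m\sqrt P$-Lipschitz, with initial gap at most $19P$.

Write $y=U^\top\varrho(x)$. We claim that
$$|h_D|\le1\quad\Longrightarrow\quad\|\nabla\hat F(x)\|\ge1/10.\tag{5}$$
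If $\|x\|>R$, then $\|\nabla\hat F(x)\|\ge R/(126\sqrt2)-4m\sqrt P\ge1$. Otherwise $\gamma^3\le2\sqrt2$. Take $v$ from Lemma 5.1 and set $w=(\nabla\varrho(x))^{-1}Uv$. Then $\|w\|\le5$ and
$$\langle\nabla\hat F(x),w\rangle=\langle\nabla\bar F(y),v\rangle+\gamma^3\langle y,v\rangle/126\le-1/2.$$
This proves (5).

**Oracle.** Let $\pi(y)=\max\{j\ge0:|h_j|>1/m\}$ and $\ell_{D+1}=0$. With a fresh coin $\zeta\sim\mathrm{Bernoulli}(p)$, define
$$\bar g(y,\zeta)=\nabla\bar F(y)+(\zeta/p-1)\nabla\ell_{\pi(y)+1}(y).$$
The oracle returns $\nabla\varrho(x)U\bar g(y,\zeta)+\varrho(x)/126$. It is unbiased, with variance at most $2m(1-p)/p$.

Links after $\pi(y)+1$ and gate terms after $\pi(y)$ have zero gradient. Hence $\bar g(y,\zeta)$ is supported on the first $\pi(y)+\zeta$ coordinates. It is also unchanged when any later coordinates of $y$ are set to zero.

**Progress.** The *gain* of a round is the largest number of coins equal to $1$ drawn by a single worker in that round. For a query $q$, let $\lambda_q$ be the total gain of earlier rounds plus that worker's number of earlier successes in the current round. Treat the output as a last query, whose level $\lambda_{\rm out}$ is the total gain. If $q$ can depend on the answer to $q'$, then $\lambda_{q'}+\zeta_{q'}\le\lambda_q$.

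Fix the coins and the algorithm's random seed. Consider a modified run that answers each query $q$ after replacing the columns of $U$ beyond $\lambda_q+\zeta_q$ by zero. By induction, its query point $\tilde x_q$ depends only on the first $\lambda_q$ columns.

Conditional on those columns, each later column is uniform on the unit sphere of a subspace of dimension at least $d-D$. Chebyshev's inequality gives, for $j>\lambda_q$,
$$\mathbb P\big(|\langle U_j,\varrho(\tilde x_q)\rangle|>m^{-3/2}\big)\le\frac{R^2m^3}{d-D}.$$
For large $d$, with probability at least $3/4$, none of these at most $D(NT\tau+1)$ events occurs. In that case $\pi(U^\top\varrho(\tilde x_q))\le\lambda_q$ for every $q$. The modified answers then equal the true answers, so the two runs coincide.

If $\mathbb E\lambda_{\rm out}\le D/4$, Markov's inequality gives $\lambda_{\rm out}<D$ with probability at least $3/4$. By (5), the output then satisfies $\mathbb E\|\nabla\hat F\|\ge1/20$. This also holds for some fixed $U$.

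**Scaling.** Set $F(x)=\beta\hat F(x/\rho)$, where $\beta/\rho=30\epsilon$ and $\beta/\rho^2=L^-/7$. Choose
$$m=\lfloor\sqrt\kappa\rfloor,\qquad P=\lfloor\Delta/(21\beta)\rfloor,\qquad p=\min\{1,\,2m(30\epsilon)^2/\sigma^2\}.$$
The gap, curvature and variance conditions hold, and $F$ is $\sqrt{L^+\Delta}$-Lipschitz. Since $\epsilon^2\le cL^-\Delta$, we have $D\ge cT^\star(L^+)$ and $D/p\ge cW(L^+)$. Because $30\epsilon/20>\epsilon$, a successful algorithm must have $\mathbb E\lambda_{\rm out}>D/4$.

The bounds $\lambda_{\rm out}\le T\tau$ and $\mathbb E\lambda_{\rm out}\le NT\tau p$ give the first part of (2). Each gain is a maximum of $N$ binomial variables, so Jensen's inequality gives, for every $\theta>0$,
$$\theta\,\mathbb E\lambda_{\rm out}\le T\ln\big(N(1-p+pe^\theta)^\tau\big)\le T\ln N+pT\tau e^\theta.$$
Let $S'=D/(pT\tau)\ge cS$. If $S'>1$, choosing $\theta=\ln S'$ yields $T\ln N\ge\frac D4\ln(S'/e^4)$. The same inequality is trivial if $S'\le1$. This proves the second part. □

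*Proof of Corollary 5.3.* Apply Theorem 5.2 with $L^\circ$ in place of $L^+$. Write its hard function as $\phi(f(x))$, with $\phi(z)=G_\phi z$ and $f=F/G_\phi$. The gradient of $f$ is $L_f$-Lipschitz, and its norm is at most $\sqrt{L^\circ\Delta}/G_\phi\le G_f$. □

**Remark.** Write $\hat F(x)=\sum_j\ell_j(y)+q(x)$. Then $\hat F=\phi\circ f$ with $f(x)=(y,q(x)/R)$ and $\phi(y,z)=\sum_j\ell_j(y)+Rz$. Here $G_\phi=O(R)$, $L_f=O(1/R)$, $G_f=O(1)$ and $L_\phi=4m^2$. After scaling, $L^\circ=O(L^-)$ and $d'=D+1$, as claimed in Section 7.3.

## C. Acceleration with predicted curvature

*Proof of Lemma 6.2.* Note that $x_l=(1-\theta_l)x_{l-1}+\theta_lw_l$. All points of outer iteration $j$ therefore lie in $\mathcal B_j$, as does the first point of the next iteration. The predictor's inputs thus satisfy Definition 6.1.

Fix $j$, and let $x^*$ minimize the convex function $\Phi_j$ on $\mathcal B_j$. Put $p_l=g_l+\nabla\Psi_l(s_l)$. The optimality condition in step 3 says that $w_l=\Pi_{\mathcal B_j}(v_{l-1}-\eta lp_l)$. The two projections give
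$$2\eta l\langle g_l',v_l-x^*\rangle\le\|v_{l-1}-x^*\|^2-\|v_l-x^*\|^2-\|v_l-v_{l-1}\|^2,$$
$$2\eta l\langle p_l,w_l-v_l\rangle\le\|v_l-v_{l-1}\|^2-\|v_l-w_l\|^2-\|w_l-v_{l-1}\|^2.$$
Split $p_l-g_l'=a_l+b_l$, where
$$a_l=\nabla\Psi_l(s_l)-V(y_l,s_l),\qquad b_l=g_l+V(y_l,s_l)-g_l'.$$
The definition of $u_l$ and Young's inequality give
$$2\eta l\langle g_l'-p_l,w_l-v_l\rangle\le2\eta mr\langle u_l,a_l\rangle+\eta^2l^2\|b_l\|^2+\|v_l-w_l\|^2.$$
Adding the three inequalities,
$$\begin{aligned}2\eta l\langle g_l',w_l-x^*\rangle\le{}&\|v_{l-1}-x^*\|^2-\|v_l-x^*\|^2-\|w_l-v_{l-1}\|^2\\&+\eta^2l^2\|b_l\|^2+2\eta mr\langle u_l,a_l\rangle.\end{aligned}\tag{6}$$

By (1), $b_l$ is the sum of two noise vectors and a vector of norm at most $(L^\circ+2L^-)\|s_l\|\le3L^\circ\|s_l\|$. Hence $\mathbb E\|b_l\|^2\le27(L^\circ)^2\mathbb E\|s_l\|^2+6\nu^2$. Since $l\|s_l\|\le2\|w_l-v_{l-1}\|$ and $108\eta^2(L^\circ)^2\le1$, the term $-\|w_l-v_{l-1}\|^2$ in (6) absorbs the first part of this bound.

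Let $A_l=l(l+1)/2$, so that $A_lx_l=A_{l-1}x_{l-1}+lw_l$. Convexity gives
$$A_l\big(\Phi_j(x_l)-\Phi_j(x^*)\big)-A_{l-1}\big(\Phi_j(x_{l-1})-\Phi_j(x^*)\big)\le l\langle\nabla\Phi_j(x_l),w_l-x^*\rangle.$$
The points $w_l$ and $x^*$ are determined before $g_l'$ is sampled. We may therefore take expectations and sum (6). Using $2A_m\ge m^2$ and $\|v_0-x^*\|\le r/2$, we obtain
$$\mathbb E\big[\Phi_j(z_{j+1})-\Phi_j(x^*)\big]\le\frac{r^2}{4\eta m^2}+6\eta m\nu^2+\frac{2r}m\,\mathbb E\sum_{l=1}^m\langle u_l,a_l\rangle.$$

Put $\delta_j=F(z_j)-\Phi_j(x^*)\ge0$. Use $F(z_{j+1})\le\Phi_j(z_{j+1})$, average over $j$, and apply (3), which holds on every sample path:
$$\mathbb E_j\mathbb E\delta_j\le\frac\Delta J+\frac{3L^\circ r^2}{m^2}+\frac{m\nu^2}{L^\circ}+2\Lambda r^2.$$

Finally, let $\rho=\|z_j-\hat z_j\|$. Strong convexity gives $F(z_j)-\Phi_j(\hat z_j)\ge L^-\rho^2/2$. If $\rho>r/2$, moving a distance $r/2$ toward $\hat z_j$ shows that $\delta_j\ge L^-\rho r/4$. Thus $\rho\le r/2+4\delta_j/(L^-r)$ in all cases. □

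*Proof of Lemma 6.3.* Set $\mu_i=2^iL^-$, $w_0=z$ and $\Phi^0=F+L^-\|\cdot-z\|^2$. For $i=0,\dots,n$, run $k$ steps of AC-SA on $\Phi^i$ from $w_i$ to obtain $w_{i+1}$, and set
$$\Phi^{i+1}=\Phi^i+\tfrac{\mu_i}2\|\cdot-w_{i+1}\|^2.$$
For $i\le n$, the function $\Phi^i$ is $\mu_i$-strongly convex and $7L^+$-smooth. Let $x_i^*$ be its minimizer, and put $e_0=\|z-\hat z\|$ and $e_{i+1}=\|w_{i+1}-x_i^*\|$.

Adding a quadratic centered at $w_i$ cannot move the minimizer away from $w_i$, so $\|w_i-x_i^*\|\le e_i$. Lemma A.1 with $k\ge C\sqrt\kappa$ gives
$$\mathbb Ee_{i+1}^2\le\tfrac1{16}\mathbb Ee_i^2+\frac{C\nu^2}{\mu_i^2k}.$$
Thus $\alpha_i=\mu_i(\mathbb Ee_i^2)^{1/2}$ satisfies $\alpha_{i+1}\le\alpha_i/2+C\nu/\sqrt k$. Consequently $\sum_{i=0}^{n+1}\alpha_i\le2L^-e_0+Cn\nu/\sqrt k$.

For $w=w_{n+1}$, expanding the added quadratics gives
$$\nabla F(w)=\nabla\Phi^n(w)-\sum_{i=0}^n(L^-+\mu_i)(w_{i+1}-w_i).$$
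Its norm is at most $7L^+e_{n+1}+\sum_{i=0}^n2\mu_i(e_i+e_{i+1})$. Since $\mu_{n+1}\ge L^+$, its expectation is at most $C\sum_i\alpha_i$. □

*Proof of Theorem 6.4.* The parameters satisfy $m^2L^-/4\le L^\circ\le m^2L^-$ and $\nu^2\le m(L^-r)^2$. The bracket in Lemma 6.2 is therefore at most $10L^-r^2$, so $\mathbb E_j\mathbb E\|z_j-\hat z_j\|\le41r$.

Apply Lemma 6.3 conditionally on $z_j$, with $k=\lceil Cn^2\sqrt\kappa\rceil$. Since $m\le2\sqrt\kappa$, we get $\mathbb E\|\nabla F(\hat x)\|\le CL^-r$. This is at most $\epsilon$ when the constant in $r$ is small enough. The number of rounds is $2Jm+(n+1)k$, and the bound on $\tau$ follows from its definition. □

*Proof of Corollary 6.5.* The zero predictor has $\Lambda=0$ when $V=0$. Theorem 6.4 then gives $T\le CT^\star(L^+)$ and $T\tau\le CW(L^+)/N$. Conversely, $S=\Omega(N)$ implies $\ln(cS)\ge\frac12\ln N$ once $N$ exceeds a constant. Inequality (2) then gives $T\ge cT^\star(L^+)$. □

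## D. Predicting positive curvature for compositional optimization

### D.1. Outer losses with Lipschitz Hessian

*Proof of Lemma 7.1.* Let
$$Q(y)=\mathbb E_\xi\big[\nabla f_\xi(y)^\top\nabla^2\phi_\xi(f_\xi(y))\nabla f_\xi(y)\big].$$
Each matrix inside the expectation is positive semidefinite, has rank at most $d'$, and has operator norm at most $H$. Hence $Q\succeq0$ and $\|Q\|_{\rm Fro}\le\bar H$. Changing the three factors one at a time produces differences of rank at most $d'$, which shows that $Q$ is $M$-Lipschitz in Frobenius norm. Integrating the derivative of $\nabla\phi_\xi\circ f_\xi$ from $y$ to $y+s$ gives
$$\|V(y,s)-Q(y)s\|\le M\|s\|^2/2.\tag{7}$$

Write $Q_k=Q(y_k)$. Projection is nonexpansive, so
$$\|B_{k+1}-Q_k\|_{\rm Fro}^2\le\|B_k-Q_k\|_{\rm Fro}^2-2\beta\langle u_k,(B_k-Q_k)s_k\rangle+\beta^2r^2.$$
Replacing $Q_k$ by $Q_{k+1}$ increases the left side by at most $4\bar HMr$. Therefore
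$$\sum_k\langle u_k,(B_k-Q_k)s_k\rangle\le\frac{\bar H^2+4\bar HMrK}{2\beta}+\frac{\beta r^2K}2.$$
Choose $\beta=r^{-1}\sqrt{\bar H^2/K+4\bar HMr}$ and add the error (7). □

### D.2. General smooth outer losses

*Proof of Lemma 7.2.* Rescale so that $G_f=r=1$. Then $L_f\le n^{-8}$. Split the steps into consecutive blocks of length $n^2$, with the last block possibly shorter. Let $\bar y_k$ be the first point of the block containing $k$, and put $q_k=(y_k-\bar y_k)/n^2$. Then $\|q_k\|\le1$.

A tracker is specified by two choices:

- a number $b\in n^{-1}\mathbb Z\cap[-K,K]$ for each block;
- a set of at most $5K/n^2$ *marked* steps, each carrying one of the six symbols $\pm s,\pm u,\pm q$.

It starts from $\hat a_1=0$ and outputs $\hat a_k$ and $\hat f_k=b+\langle\hat a_k,y_k-\bar y_k\rangle$. After a marked step, its symbol selects a vector $p\in\{\pm s_k,\pm u_k,\pm q_k\}$, and $\hat a_{k+1}$ is the projection of $\hat a_k+n^{-3}p$ onto the unit ball. After an unmarked step, $\hat a_{k+1}=\hat a_k$. The number of trackers is at most
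$$(2nK+1)^{\lceil K/n^2\rceil}(6K+1)^{5K/n^2}\le\exp(CKn^{-2}\ln K).$$

Now fix $f$ and the input sequence, and write $a_k=\nabla f(y_k)$. Since $|f(\bar y_k)|\le K$, each block has a choice of $b$ within $1/n$ of $f(\bar y_k)$. Proceeding in time, mark step $k$ whenever one of the six vectors satisfies $\langle a_k-\hat a_k,p\rangle>n^{-3}$, and use its symbol. At such a step,
$$\|\hat a_{k+1}-a_k\|^2\le\|\hat a_k-a_k\|^2-n^{-6}.$$
The initial squared distance is at most $1$. Replacing $a_k$ by $a_{k+1}$ increases it by at most $4n^{-8}$. The number of marks is thus at most $n^6(1+4Kn^{-8})\le5K/n^2$, so this tracker belongs to the family.

At an unmarked step, $\hat a_k-a_k$ has inner product at most $n^{-3}$ in absolute value with each of $s_k$, $u_k$ and $q_k$. This gives the third claim. Taylor's bound at $y_k$ gives
$$|\hat f_k-f(y_k)|\le\frac1n+n^2\cdot n^{-3}+\frac{n^{-8}n^4}2=\frac2n+\frac1{2n^4}.$$
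Passing to $y_k+s_k$ adds at most $n^{-3}+n^{-8}/2$. Both errors are at most $3/n$ because $n\ge2$. □

*Proof of Lemma 7.3.* In case (a), take a grid on $[-R,R]$ with spacing at most $\alpha/(2L_\phi)$ and at most $4RL_\phi/\alpha+2$ points. Record $\lfloor2\phi'/\alpha\rfloor$ at the grid points. By convexity, the record is nondecreasing, so it is determined by how often each value occurs. There are at most $4G_\phi/\alpha+2$ possible values. Two losses with the same record have derivatives within $\alpha$ on $[-R,R]$, so one representative per record suffices.

In case (b), combine each listed loss with each shift in an $(\alpha/L_\phi)$-net of the ball of radius $Z$. Such a net needs at most $(1+2ZL_\phi/\alpha)^{d'}$ points. □

*Proof of Theorem 7.4.* An expert $e$ consists of a loss $\hat\phi$ from the cover and $d'$ trackers. Stack the trackers' outputs into $\hat f\in\mathbb R^{d'}$ and $\hat A\in\mathbb R^{d'\times d}$, so that $\|\hat A\|_{\rm op}\le\sqrt{d'}G_f$. At step $k$, the expert proposes the convex function
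$$\Psi_{e,k}(s)=\hat\phi(\hat f+\hat As)-\langle\nabla\hat\phi(\hat f),\hat As\rangle.$$
Its loss is $\langle u_k,\nabla\Psi_{e,k}(s_k)\rangle$, which has absolute value at most $d'Hr$.

Let $\Psi_k$ be the exponentially weighted average of these functions. It is convex, and it is determined before $s_k$ and $u_k$ are received. By Lemma A.2, for every input sequence and every expert $e$,
$$\sum_k\langle u_k,\nabla\Psi_k(s_k)-\nabla\Psi_{e,k}(s_k)\rangle\le d'Hr\sqrt{2K\big(\ln\mathcal N+Cd'Kn^{-2}\ln K\big)}.\tag{8}$$

Fix the input sequence and a sample $\xi$. Choose $\hat\phi$ to approximate $\phi_\xi$, and choose a tracker from Lemma 7.2 for each coordinate of $f_\xi$. Write $A=\nabla f_\xi(y_k)$ and
$$\Gamma=\nabla\phi_\xi(f_\xi(y_k+s_k))-\nabla\phi_\xi(f_\xi(y_k)),\qquad\hat\Gamma=\nabla\hat\phi(\hat f+\hat As_k)-\nabla\hat\phi(\hat f).$$
Both true outputs have norm at most $2G_frK$, so the cover is accurate at them. At a step where all $d'$ trackers are accurate,
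$$\|(\hat A-A)u_k\|\le\frac{\sqrt{d'}G_f}n,\qquad\|\hat\Gamma\|\le\sqrt{d'}L_\phi G_fr,\qquad\|\hat\Gamma-\Gamma\|\le\frac{(6\sqrt{d'}+2)L_\phi G_fr}n.$$
Hence
$$\langle u_k,\nabla\Psi_{e,k}(s_k)-V_\xi(y_k,s_k)\rangle=\langle(\hat A-A)u_k,\hat\Gamma\rangle+\langle Au_k,\hat\Gamma-\Gamma\rangle\le\frac{9d'Hr}n.$$
There are at most $5d'K/n^2$ other steps, and each contributes at most $2d'Hr$. Together with (8), this proves (3) with the stated $\Lambda$ and with $V_\xi$ in place of $V$. Neither the predictor nor this bound depends on $\xi$. Taking the expectation over $\xi$ completes the proof. □

### D.3. Linear speedup without positive curvature

*Proof of Theorem 7.5.* Fix all parameters except $\epsilon$. The choices in Theorem 6.4 give $r=\Theta(\epsilon)$ and $K=\Theta(\epsilon^{-2})$.

In case (c), Lemma 7.1 gives $\Lambda=O(\epsilon^{1/2})$.

In cases (a) and (b), take the largest admissible $n$, which is $\Theta(\epsilon^{-1/8})$. Lemma 7.3 gives $\ln\mathcal N=O(\epsilon^{-9/8}\ln(1/\epsilon))$. Theorem 7.4 then gives $\Lambda=O(\epsilon^{1/8}\sqrt{\ln(1/\epsilon)})$.

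The factors hidden in these estimates do not involve $d$, $N$ or $\sigma$, and are polynomially bounded in the other parameters and their inverses. There is therefore a threshold $\epsilon_0$ of the stated form below which
$$\Lambda\le L^-,\qquad\epsilon^2\le cL^-\Delta,\qquad\sqrt\kappa\ln^3(2\kappa)\le T^\star(L^\circ).$$
Theorem 6.4 now gives $T\le CT^\star(L^\circ)$ and $T\tau\le C\big(T^\star(L^\circ)+W(L^\circ)/N\big)$ with an absolute constant $C$. These are the claimed bounds.

For $N\le N^\star(L^\circ)$, the speedup is linear. Corollary 5.3 gives the matching lower bound, as in the proof of Corollary 6.5. □
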